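# Optimal Dynamic Critical Values for Signal Detection by Binary Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association signals cluster along the genome, and the binary and re-search (BiRS) algorithm exploits this by lowering its critical value as it closes in on a discovery. We ask how far critical values can be lowered if the family-wise error rate must stay controlled when signals are present. BiRS goes too far: with one strong signal and $H$ levels of splitting, its first search errs with probability $1-(1-\alpha)^{H/2}$. We propose critical values that charge one bit of evidence per split and let neighbouring signals share the charge. For $p$ variants they are computed in $O(p\log p)$ time and give strong finite-sample control under $M$-dependence. For independent Gaussian statistics and a few randomly placed signals in any dyadic pattern, the resulting discoveries contain those of any competing level-$\alpha$ procedure, except with probability $\alpha+o(1)$. The competitor may even know the pattern and the effect sizes. The critical values are also optimal up to a constant factor: adapting to $k$ signals, $\log\log p\lesssim k\le\sqrt p$, costs a factor of exact order $(k+\log p)\log p$ in each p-value.

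## 1 Introduction

A moderate association is more credible beside a strong one than in isolation. The BiRS algorithm of Zhang, Wang and Yao (2023), extended by Wang, Zhang and Yao (2025), builds this idea into the search. It halves each significant segment and recomputes the critical value from the segments still under test, so that variants near a discovery escape most of the genome-wide correction. Its initial global test controls the family-wise error rate (FWER) when there is no signal. The dynamic critical values, however, matter when there are signals, and then the relevant requirement is strong control.

Several lines of research bear on this issue. Jeng, Cai and Li (2010) found the sharp boundary for identifying contiguous segments with a constant mean, and Li, Liu and Lin (2022) allowed neutral variants inside a region. These methods report intervals and do not say which scattered variants are signals. Hierarchical procedures (Meinshausen 2008, Goeman and Finos 2012) obtain strong control by passing the error budget along a tree, and Bowers, Kim and Chen (2026) analyse how errors accumulate in top-down testing. Duan, Ramdas and Wasserman (2020) let masked p-values steer the search, while Ghasemi et al. (2021) relax thresholds near an index variant. To our knowledge, none of these procedures has a matching lower bound for general clustered signals.

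Exact power optimality under strong control is available for a specified alternative (Rosset et al. 2022), and at scale within a block-separable class (Dubey and Huo 2026). Closest in spirit to our work, Lee et al. (2025) characterize the recoverable part of a planted subgraph. Their pattern is known in advance, and type I error is not controlled.

In this paper, we determine which signals can be discovered when the pattern is unknown. Give each signal the evidence $\log_2(1/P_j)$, and charge a set of signals one bit for every dyadic segment that a binary search must enter to reach them. Up to a small adjustment per signal, *the discoverable signals are those in the most profitable set*.

We find this set by binary splitting with carry-over (BiSC), which has three properties. First, it controls the FWER strongly in finite samples (Theorem 2), whereas the FWER of BiRS can tend to one (Theorem 1). Second, it asymptotically makes every discovery that any valid competitor makes (Theorems 3 and 4). Third, its price for not knowing the pattern is optimal to within a constant number of bits (Theorem 5).

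We use several existing ideas. The upward recursion is that of optimal tree pruning (Breiman et al. 1984), and the charge is a coding complexity in the sense of Huang, Zhang and Metaxas (2011). Validity comes from Bonferroni weights learned on held-out p-values, as in Ignatiadis and Huber (2021). The lower bounds use second moments of planted models, in the manner of Mossel et al. (2022).

Section 2 reviews BiRS, describes BiSC and states the guarantees. Section 3 gives analytic comparisons and Section 4 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 Proposed Method: Binary Splitting with Carry-Over (BiSC)

Let $p=2^D$ with $D\ge2$, and write $\lg=\log_2$. A *segment* is an interval obtained from $[p]=\{1,\dots,p\}$ by repeated halving. The segments form a binary tree with root $[p]$.

Variant $j$ has a p-value $P_j\in(0,1]$ and evidence $Y_j=\lg(1/P_j)$. The set of signals is $S$, and $k=|S|$. The FWER of a rejection set $R$ is $\mathbb P(R\not\subseteq S)$. In the Gaussian model, $Z\sim N(\mu,\Sigma)$ has unit variances, $P_j=2\bar\Phi(|Z_j|)$ with $\bar\Phi=1-\Phi$, and $S=\{j:\mu_j\ne0\}$.

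### 2.1 Review of BiRS and its error rate

Let $c(I)$ be the null $(1-\alpha)$-quantile of $\max_{j\in I}|Z_j|$, which BiRS estimates by a multiplier bootstrap. The root survives if its maximum exceeds $c([p])$. At each later level the survivors are halved, and a half survives if its maximum exceeds $c(I)$, where $I$ is the union of all the halves under test.

Splitting stops at *terminal* segments of length $2^s$, after $H=D-s$ levels. The reported segments are then set to zero and the search is repeated. Finally, adjacent reported segments are merged.

**Theorem 1.** *Let $\Sigma=I_p$ and use exact critical values. Suppose that all signals lie in one terminal segment $I^*$, and condition on $\max_{j\in I^*}|Z_j|>c([p])$. Put $\lambda=-\ln(1-\alpha)$.*

*(a) The first search reports a signal-free segment with probability exactly $1-(1-\alpha)^{H/2}$.*

*(b) As $H\to\infty$, the number of such segments is $\{\lambda/2+o_{\mathbb P}(1)\}H$.*

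*(c) As $H\to\infty$, the final merged output contains a signal-free region with probability tending to one.*

For $\alpha=0.05$ and $H=20$, the probability in (a) is $0.40$. The size of the global test is unaffected. The errors arise because a true signal keeps the search alive, and each level spends a new error budget.

### 2.2 Binary splitting with carry-over

For $T\subseteq[p]$, let $e(T)$ be the number of non-root segments that meet $T$, and put $e(W\mid A)=e(W\cup A)-e(A)$. For a vector of *prizes* $x\in[0,\infty)^p$, let $\mathcal T(x)$ be the smallest maximizer of
$$F_x(T)=\sum_{j\in T}x_j-e(T).$$
It exists because $e$ is submodular, so that the maximizers are closed under intersection.

Membership in $\mathcal T(x)$ can be decided by a dynamic critical value. Going up the tree, define the *surplus* of a segment $v$ with halves $v',v''$ by
$$V(\{j\})=(x_j-1)_+,\qquad V(v)=\{V(v')+V(v'')-1\}_+ .\tag{1}$$
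Going down, define the *debt* by
$$d([p])=0,\qquad d(v)=1+\{d(\text{parent of }v)-V(\text{sibling of }v)\}_+ .\tag{2}$$
Each split adds one bit of debt, and surplus in the other half pays off debt carried from above. Write $d_j(x)=d(\{j\})$. Without any surplus, $d_j=D$, which is the Bonferroni correction.

**Lemma 1.** *(a) The debt $d_j(x)\in[1,D]$ does not depend on $x_j$. It is nonincreasing in $x$, is 1-Lipschitz in the $\ell_1$ norm, and is unchanged when the prizes are capped at $2D$.*

*(b) We have $j\in\mathcal T(x)$ if and only if $x_j>d_j(x)$. In particular, $\mathcal T(x)$ increases with $x$.*

### 2.3 Leave-out normalization

Let $M\ge0$ be the range of dependence. Call $j$ a *lead* if $P_j<P_i$ whenever $0<|i-j|\le M$. When $M=0$, every variant is a lead. We use the prizes
$$x_j=\min\big\{2D,\ (Y_j-\lg(2D^2))_+\big\}\,\mathbf 1\{j\text{ is a lead}\}.\tag{3}$$
Let $B_j=\{i\in[p]:|i-j|\le2M\}$, and let $x^j$ be $x$ with its entries on $B_j$ set to zero.

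For a non-root segment $v$, restart recursion (2) with $d(v)=1$ and call the resulting debts $d_i^v$, $i\in v$. Put $U(v)=\sum_{i\in v}2^{-d_i^v}$, which depends only on the prizes in $v$. Define
$$N_j=|B_j|+\sum_vU(v),\qquad w_j=2^{-d_j(x^j)}/N_j,\tag{4}$$
where the sum is over the maximal segments disjoint from $B_j$.

> **Algorithm 1 (BiSC).** Input: the p-values, $M$ and $\alpha$.
>
> 1. Compute the prizes (3), the surpluses (1) and all $U(v)$.
> 2. Compute the weights (4).
> 3. Return $\hat R=\{j:P_j\le\alpha w_j\}$, merging adjacent variants into regions.

### 2.4 Computational cost

**Proposition 1.** *Algorithm 1 takes $O(p\log p)$ operations, uniformly in $M$ and the data.*

Neither a list of window lengths nor a bound on the number of signals is needed.

### 2.5 Theoretical guarantees

**Assumption 1.** For each $j\notin S$, we have $\mathbb P(P_j\le u)\le u$ for all $u\ge0$, and $P_j$ is independent of $(P_i:|i-j|>M)$.

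For $A\subseteq S$ and a real number $t$, which we call the *toll*, let $\mathcal S_t(A)$ be the smallest maximizer of
$$\sum_{j\in T}(Y_j-t)-e(T),\qquad T\subseteq A.$$
This is $\mathcal T$ applied to the prizes $(Y_j-t)_+\mathbf 1\{j\in A\}$. Write $\mathcal S_t=\mathcal S_t(S)$.

Let $S^\circ$ consist of the signals whose p-value is strictly smaller than that of every other signal within distance $2M$. Thus $S^\circ=S$ when $M=0$, or when the signals are more than $2M$ apart.

**Theorem 2 (error control and power).** *Suppose that Assumption 1 holds.*

*(a) For every configuration of signals, $\mathbb P(\hat R\not\subseteq S)\le\mathbb E|\hat R\setminus S|\le\alpha$.*

*(b) Let $\eta\in(0,1)$ and*
$$\tau=\lg\max\Big\{2D^2,\ \frac{7k(D+M)}{\alpha\eta}\Big\}.\tag{5}$$
*With probability at least $1-\eta$, $\hat R$ contains every signal $j$ that belongs to $\mathcal S_\tau(\{j\}\cup(S^\circ\setminus B_j))$. In particular, $\hat R\supseteq\mathcal S_\tau(S^\circ)$ on this event.*

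**Remark 1.** Consider a Gaussian model whose correlations decay exponentially and whose eigenvalues are bounded away from zero, such as $\Sigma_{ij}=0.9^{|i-j|}$. Theorem 2 holds there up to $o(1)$ in the probabilities, with $M$ a large multiple of $\log p$. Indeed, let $\Sigma_M$ be the banded version of $\Sigma$. The total variation distance between the two Gaussian laws is at most $\frac32\|\Sigma^{-1/2}\Sigma_M\Sigma^{-1/2}-I\|_F$ (Devroye, Mehrabian and Reddad 2018), which tends to zero.

**Remark 2.** For an arbitrary known $\Sigma$, exact control follows by conditioning as in Fithian and Lei (2022). Replace $w_j$ by $\bar w_j=\mathbb E_\zeta\, w_j(Z+\Sigma_{\cdot j}(\zeta-Z_j))$, where $\zeta\sim N(0,1)$. For a null $j$, $\bar w_j$ is independent of $Z_j$ and has the same mean as $w_j$, so the proof of (a) applies.

For the converse, we fix a pattern and hide its position. In the **placement model**, $\zeta\sim N(\mu,I_p)$ for an arbitrary $\mu$ with $k\ge1$ nonzero entries. We observe $Z_{\pi(i)}=\zeta_i$, where $\pi$ is an independent uniform automorphism of the tree. Thus $\pi$ swaps the halves of each segment with probability $1/2$ and preserves $e(\cdot)$. Competing rules may be randomized and may know $\mu$.

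**Theorem 3 (no other signal can be named).** *In the placement model, let $R$ be any rule that makes at most $r$ rejections. For $\eta\in(0,1)$ and $\sigma=\lg(8k^2r/\eta^2)$,*
$$\mathbb E\,|R\cap(S\setminus\mathcal S_{-\sigma})|\le\eta .$$

Together, Theorems 2 and 3 give our main comparison.

**Theorem 4 (dominance).** *In the placement model, run BiSC with $M=0$. There is a constant $C$, depending only on $\alpha$, such that the following hold for every rule $R$.*

*(a) On the same data,*
$$\mathbb P(R\not\subseteq\hat R)\le\mathbb P(R\not\subseteq S)+\frac2D+Ck\log(kD)\sum_{\mu_i\neq0}\frac1{|\mu_i|}.$$

*(b) Obtain $\tilde Z$ from $Z$ by moving each nonzero mean away from zero by $\Delta=C\sqrt{\log(kD)}$, keeping the same noise. Then*
$$\mathbb P\{R(Z)\not\subseteq\hat R(\tilde Z)\}\le\mathbb P(R\not\subseteq S)+\frac3D.$$

The remainder in (a) vanishes for fixed $k$ whenever $\min_{\mu_i\ne0}|\mu_i|\gg\log\log p$. This includes signals exactly on the detection boundary, where power is strictly between zero and one. In the limit, a competitor can find a signal that BiSC misses only on data where it also makes a false discovery.

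Part (b) has no condition on the effect sizes. For $k=p^{o(1)}$, the shift $\Delta$ is negligible relative to the genome-wide threshold $\sqrt{2\ln p}$.

It remains to ask whether the toll (5) is necessary. Consider independent p-values that are uniform off $S$ and have arbitrary laws on $S$. Fix $\alpha,\eta>0$ with $\alpha+\eta<1$. Let $\tau^*(k)$ be the infimum of the tolls $t\ge0$ for which some rule $R$, possibly depending on $k$, satisfies
$$\mathbb P(R\not\subseteq S)\le\alpha\quad\text{and}\quad\mathbb P(R\supseteq\mathcal S_t)\ge1-\eta\qquad\text{whenever }|S|\le k.\tag{6}$$

**Theorem 5 (optimal toll).** *There is a constant $C=C(\alpha,\eta)$ such that, for $2\le k\le\sqrt p$,*
$$\lg\{D(k+D)\}-\frac{4\lg D}{k}-C\ \le\ \tau^*(k)\ \le\ \lg\{D(k+D)\}+C .$$
*BiSC attains the upper bound for all $k$ at once.*

For $k\ge\lg D$, the factor $D(k+D)$ is therefore optimal up to a constant. The term $kD$ counts the places where a new branch can leave the known signals. The term $D^2$ has a different origin. Each additional member of a weak cluster can branch off at about $D$ scales, and can take on about $D$ different shares of the common charge.

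## 3 Analytic Comparisons

Let $\Sigma=I_p$. A signal of size $\sqrt{2\rho\ln p}$ has evidence $\{\rho+o_{\mathbb P}(1)\}D$, and for fixed $k$ both $\tau$ and $\sigma$ are $o(D)$ when $\eta=1/D$. The impossibility statements below refer to the placement model.

**A weak cluster.** Take $k$ signals with a common $\rho$. Suppose that the smallest segment containing any two of them has length $p^{\delta+o(1)}$, with $\delta<1$. Then $e(T)=\{1-\delta+\delta|T|+o(1)\}D$ for nonempty $T\subseteq S$, and the sharp boundary is
$$\rho=\delta+(1-\delta)/k .$$
Above it, BiSC finds all $k$ signals with probability tending to one. Below it, a level-$\alpha$ rule finds any of them with probability at most $\alpha+o(1)$. BiRS and Holm's procedure start only when the largest statistic is significant genome-wide. For every $\rho<1$, they report nothing with probability at least $1-\alpha-o(1)$.

**A primary and a secondary signal.** Take two signals with exponents $\rho_1,\rho_2$ and the same separation. By (2), the sharp boundary for the second signal is
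$$\rho_2=\min\{1,\ \delta+(1-\rho_1)_+\}.$$
A genome-wide significant neighbour thus reduces the multiplicity from $p$ to $p^\delta$. A neighbour with $\delta<\rho_1<1$ gives part of this reduction without being significant on its own.

For a numerical illustration, let $p=2^{20}$, $M=0$ and $\alpha=0.05$. Suppose that the only positive prize comes from a p-value of $10^{-9}$. A variant whose smallest common segment with it has length $32$ is tested at level $1.2\times10^{-4}$, against $4.8\times10^{-8}$ for Bonferroni. With no positive prize, BiSC is $11$ times stricter than Bonferroni. Running both at level $\alpha/2$ and taking the union limits that loss to a factor of two.

## 4 Discussion

Dynamic critical values can remove most of the genome-wide correction near a cluster of signals without losing strong error control. Recursion (2) gives the permissible reduction, and Theorem 5 gives the cost of learning it from the data.

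Our optimality results have three limitations. They concern independent statistics, and a known correlation matrix may allow further gains. They measure proximity in the splitting tree, so two signals that straddle a coarse split count as distant. When $k$ is a power of $p$, the shift in Theorem 4(b) is no longer negligible. We have also not tuned the constants or studied BiSC on simulated or real genotypes.

## Supplementary Material

### S1 Proof of Theorem 1

Let $G$ be the distribution function of the maximum of $2^s$ independent absolute standard normal variables. For a terminal segment $v$, put $E_v=-\ln G(\max_{j\in v}|Z_j|)$. For $v\ne I^*$ these are independent standard exponentials. A segment exceeds the critical value of a union of $N$ terminal segments exactly when its smallest $E_v$ is below $\lambda/N$.

Let $K_j$ be the number of survivors at level $j$, with $K_0=1$, and let $n_j=2^{H-j}$. The threshold at level $j$ is $\lambda/(2K_{j-1}n_j)$. It is nondecreasing in $j$ because $K_j\le2K_{j-1}$. Hence the half of a survivor that contains its minimum also survives. Each new survivor therefore starts a *lineage* that reaches level $H$. On the conditioning event, we may set $E_{I^*}=0$ without changing the first search.

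(a) Until a null lineage is born, $K_{j-1}=1$. The null half at level $j$ then fails to survive with probability $e^{-\lambda/2}$. These $H$ halves are disjoint, so no null lineage is born with probability $e^{-\lambda H/2}=(1-\alpha)^{H/2}$.

(b) Reveal the minima of the tested segments level by level. Consider a survivor at level $j-1$ with minimum $m$. By lack of memory, the half that does not contain this minimum survives with conditional probability $1-e^{-y}$, independently over survivors, where
$$y=\lambda/(2K_{j-1})-n_jm\in[0,\ \lambda/(2K_{j-1})].$$
Let $\Gamma_J$ and $A_J$ be the sums of $y$ and of $1-e^{-y}$ over all survivors and all levels $j\le J$.

If the $i$th lineage is born at level $b$, its minimum satisfies
$$\sum_{j>b}n_jm\le n_bm\le\lambda/(2K_{b-1})\le\lambda/K_b\le\lambda/i.$$
The first lineage has $m=0$, so $\lambda J/2-\lambda\ln K_J\le\Gamma_J\le\lambda J/2$. Also, $K_J-1-A_J$ is a martingale with variance at most $\lambda J/2$. Thus $K_J=A_J+O_{\mathbb P}(\sqrt J)$ and $\Gamma_J=\lambda J/2-O_{\mathbb P}(\log J)$.

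Take $J=\lceil\sqrt H\rceil$. Since $1-e^{-y}\ge ye^{-y}$, we have $A_J\ge e^{-\lambda/2}\Gamma_J$, so $K_J\to\infty$ in probability. The claim now follows from
$$e^{-\lambda/(2K_J)}(\Gamma_H-\Gamma_J)\le A_H\le\Gamma_H .$$

(c) By the argument for (a), the level at which the first null lineage is born is bounded in probability. This lineage ends at a uniformly distributed terminal segment of the half in which it was born. Its distance from $I^*$, counted in terminal segments, therefore tends to infinity in probability.

In every round, a reported segment has $E_v<\lambda$, because its critical value is computed from a set containing it. A run of $m$ such null segments adjoins $I^*$ with probability at most $2\alpha^m$. So, with probability tending to one, the false segment is not merged with $I^*$. ∎

### S2 Proofs of Lemma 1 and Proposition 1

For $T\subseteq v$, let $e_v(T)$ count the segments contained in $v$, including $v$ itself, that meet $T$. Induction on (1) gives
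$$V(v)=\max_{T\subseteq v}\Big\{\sum_{i\in T}x_i-e_v(T)\Big\}.\tag{S1}$$
Let $v_1\supset\dots\supset v_D=\{j\}$ be the non-root segments containing $j$, and let $b_l$ be the surplus of the sibling of $v_l$. Unrolling (2) gives
$$d_j=\max_{1\le m\le D}\Big\{D-m+1-\sum_{l>m}b_l\Big\}.\tag{S2}$$
These formulas yield all of (a) except the statement on capping. For that, a sibling containing a prize of at least $2D$ has surplus at least $D$ both before and after capping. It clears the parent's debt in either case.

For (b), formula (S1) gives $\max_{T\ni j}F_x(T)=x_j-D+\sum_lb_l$. Classifying the sets $T\not\ni j$ by the first $v_m$ that they miss gives
$$\max_{T\not\ni j}F_x(T)=\max_{1\le m\le D}\Big\{\sum_{l\le m}b_l-(m-1)\Big\}.$$
By (S2), the difference of the two maxima is $x_j-d_j$. It is positive exactly when $j$ lies in every maximizer. ∎

For Proposition 1, sliding minima give the leads in $O(p)$ time, and (1) takes $O(p)$ time. One downward pass from each segment gives all $U(v)$ in $O(pD)$ time. Each $N_j$ is a sum of $O(D)$ terms. Setting the prizes on $B_j$ to zero makes the surpluses inside $B_j$ vanish and leaves those disjoint from $B_j$ unchanged. At most $2D$ other surpluses need recomputing, so each $w_j$ costs $O(D)$. ∎

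### S3 Proof of Theorem 2

Every non-root debt is at least one, and (2) is monotone in the parent's debt. Hence, for non-root segments,
$$d_i(x)\ge d_i^v\ge d_i^{v'}\qquad\text{whenever }i\in v'\subseteq v.\tag{S3}$$

(a) By (S3), $N_j\ge\sum_i2^{-d_i(x)}$ for every $j$. By Lemma 1, $d_j(x^j)\ge d_j(x)$. Therefore $\sum_jw_j\le1$ for all data. The weight $w_j$ depends only on prizes outside $B_j$, and hence only on $(P_i:|i-j|>M)$. Assumption 1 gives
$$\mathbb E|\hat R\setminus S|\le\alpha\sum_{j\notin S}\mathbb Ew_j\le\alpha .$$

(b) We proceed in three steps.

*Step 1: $\mathbb EU(v)\le1$ for every signal-free non-root segment $v$.* Put $\xi_t=2^{x_t}\mathbf 1\{x_t>0\}$ and $a=1/(2D^2)$. Then $\xi_t\le\min(4^D,a/P_t)\mathbf 1\{P_t<a\}$. This bound is nonincreasing in $P_t$, so for a null $t$ its mean is at most $a(1+2D\ln2)\le1/D$.

Distinct leads are more than $M$ apart, and null p-values separated in this way are mutually independent. Consequently,
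$$\mathbb E\prod_{t\in T}\xi_t\le D^{-|T|}\qquad\text{for every }T\subseteq v.\tag{S4}$$

Let $|v|=2^h$ and $i\in v$. Let $u_0,\dots,u_{h-1}$ be the siblings along the path from $i$ up to $v$, with $|u_l|=2^l$. By (2) and (S1),
$$2^{-d_i^v}\le2^{-h-1}\prod_{l<h}2^{V(u_l)}\le2^{-h-1}\prod_{l<h}\ \sum_{T\subseteq u_l}2^{-e_{u_l}(T)}\prod_{t\in T}\xi_t .$$
The second inequality holds because a maximizer in (S1) contains only positive prizes. Expanding the product and using (S4) gives
$$\mathbb E2^{-d_i^v}\le2^{-h-1}\prod_{l<h}(1+g_l),\qquad g_l=\sum_{\emptyset\ne T\subseteq u_l}2^{-e_{u_l}(T)}D^{-|T|}.$$
Here $g_0=1/(2D)$ and $g_{l+1}=\{(1+g_l)^2-1\}/2=g_l+g_l^2/2$. Thus $1/g_{l+1}\ge1/g_l-1/2$, and $g_l\le2/(3D)$ for $l\le D$. Summing over $i$ gives $\mathbb EU(v)\le e^{2/3}/2<1$.

*Step 2: the normalizers are small.* Let $\mathcal C$ collect the segments that are maximal in the complement of $B_j\cup S$ for some $j\in S$. The sibling of each such segment contains a signal or an endpoint of one of these $B_j$. Hence $|\mathcal C|\le3kD$. By (S3),
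$$\max_{j\in S}N_j\le4M+1+k+\sum_{v\in\mathcal C}U(v).$$
By Step 1 and Markov's inequality, the last sum is at most $6kD/\eta$ with probability at least $1-\eta/2$. On that event, $N_j\le7k(D+M)/\eta\le\alpha2^\tau$ for all $j\in S$.

*Step 3: the signals keep their prizes.* Except with probability $2Mk2^{-\tau}\le\eta/2$, no null within distance $M$ of a signal has a p-value at most $2^{-\tau}$. Then every $i\in S^\circ$ with $Y_i>\tau$ is a lead.

Fix $j\in S$ and put $y_i=(Y_i-\tau)_+\mathbf 1\{i\in S^\circ\setminus B_j\}$. Since $\tau\ge\lg(2D^2)$, we have $x^j\ge\min(y,2D)$ coordinatewise. If $j$ satisfies the condition in the theorem, Lemma 1 gives $Y_j-\tau>d_j(y)\ge d_j(x^j)$. With Step 2, this implies $P_j<2^{-\tau-d_j(x^j)}\le\alpha w_j$. ∎

### S4 Proof of Theorem 3

*Step 1: reveal auxiliary information.* Let $S_0$ be the support of $\mu$. For $i\in S_0$, put $\ell_i(z)=\exp(\mu_iz-\mu_i^2/2)$ and draw $u_i$ uniformly from $(0,\ell_i(\zeta_i))$, as in slice sampling. The joint density of $(\zeta_i,u_i)$ is $\phi(z)\mathbf 1\{0<u<\ell_i(z)\}$. Given $u_i$, the variable $\zeta_i$ is therefore standard normal conditioned on the half-line $I_i=\{z:\ell_i(z)>u_i\}$. Since $\zeta_i\in I_i$, the standard normal measure $q_i$ of $I_i$ satisfies $q_i\ge P_{\pi(i)}/2$.

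Put $\kappa=\sigma-1$, and let $A=\mathcal T(y)$ with $y_i=\{\lg(1/q_i)+\kappa\}\mathbf 1\{i\in S_0\}$. Lemma 1 gives $\pi(A)\subseteq\mathcal S_{-\sigma}$. Write $B=S_0\setminus A$. Since $A$ maximizes $F_y$,
$$\prod_{i\in W}q_i^{-1}\le2^{e(W\mid A)-\kappa|W|}\qquad\text{for all }W\subseteq B.\tag{S5}$$
From now on, condition on $(u_i)$ and on the restriction of $\pi$ to $A$. It suffices to show that $\mathbb E|R\cap\pi(B)|\le\eta$.

*Step 2: the remaining positions are spread out.* Suppose that $\pi$ is known on a set $A'$ and that $i\notin A'$. Then $\pi(i)$ is uniform on the image of the largest segment that contains $i$ and misses $A'$. This segment has at least $2^{e(\{i\}\mid A')-1}$ elements. Revealing the points of $W$ one at a time gives, for every fixed $Q$ with $|Q|\le k$,
$$\mathbb P\{\pi(W)\subseteq Q\}\le(2k)^{|W|}2^{-e(W\mid A)}.\tag{S6}$$

*Step 3: second moment.* Let $\mathbb E_0$ refer to the law in which all coordinates outside $\pi(A)$ are independent standard normal, while those in $\pi(A)$ keep their conditional laws. Define
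$$L_\pi=\prod_{i\in B}\frac{\mathbf 1\{Z_{\pi(i)}\in I_i\}}{q_i},\qquad L_j=\mathbb E_\pi\big[\mathbf 1\{j\in\pi(B)\}L_\pi\big].$$
By a change of measure and the Cauchy–Schwarz inequality,
$$\mathbb E|R\cap\pi(B)|=\mathbb E_0\sum_{j\in R}L_j\le\Big(r\,\mathbb E_0\sum_jL_j^2\Big)^{1/2}.$$

Let $\pi'$ be a conditionally independent copy of $\pi$, and put $W=\{i\in B:\pi'(i)\in\pi(B)\}$. Bound the factors of $L_{\pi'}$ indexed by $W$ by $1/q_i$. All other factors of $L_\pi L_{\pi'}$ involve distinct coordinates and have mean one. Hence, by (S5) and (S6), with $\gamma=2k2^{-\kappa}$,
$$\mathbb E_0\sum_jL_j^2\le\mathbb E_{\pi,\pi'}\Big[|W|\prod_{i\in W}q_i^{-1}\Big]\le\sum_{W\subseteq B}|W|\gamma^{|W|}\le k\gamma e^{k\gamma}.$$
Since $k\gamma=\eta^2/(2r)\le1/2$, the right side is at most $\eta^2/r$. ∎

### S5 Proof of Theorem 4

Take $\eta=1/D$ and $r=k$, so that $\tau+\sigma=O(\log(kD))$. Apply Theorem 3 to the rule that returns $R$ if $|R|\le k$ and nothing otherwise. This rule equals $R$ when $R\subseteq S$, so
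$$\mathbb P(R\not\subseteq\mathcal S_{-\sigma})\le\mathbb P(R\not\subseteq S)+\eta.\tag{S7}$$

(a) By (S7) and Theorem 2, it remains to bound $\mathbb P(\mathcal S_{-\sigma}\ne\mathcal S_\tau)$. Let $d_i^{(t)}$ be the debt of $i$ for the prizes that define $\mathcal S_t$. If $i\in\mathcal S_{-\sigma}\setminus\mathcal S_\tau$, then Lemma 1 gives
$$d_i^{(-\sigma)}-\sigma<Y_i\le d_i^{(\tau)}+\tau\le d_i^{(-\sigma)}+(k-1)(\tau+\sigma)+\tau .$$
This interval has length $k(\tau+\sigma)$ and is determined by $\pi$ and the other signals.

For $z>0$, the map $z\mapsto-\lg\{2\bar\Phi(z)\}$ has derivative $\phi(z)/\{\bar\Phi(z)\ln2\}\ge\max(z,1)$. The evidence of a signal with mean $\theta$ therefore has density at most
$$\sup_{z>0}\frac{2\phi(z-|\theta|)}{\max(z,1)}\le\frac2{|\theta|},$$
as one sees by treating $z\ge|\theta|/2$ and $z<|\theta|/2$ separately. A union bound over the signals proves (a).

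(b) Choose $C$ so that $\Delta^2\ge32(\tau+\sigma)$. Except with probability $ke^{-\Delta^2/32}\le\eta$, we have $\operatorname{sign}(\mu_i)\zeta_i\ge-\Delta/4$ for all signals. On that event, $|\tilde Z_j|\ge|Z_j|+\Delta/2$ for $j\in S$.

Since $\bar\Phi(z+t)\le e^{-t^2/2}\bar\Phi(z)$ for $z,t\ge0$, every signal gains at least $\tau+\sigma$ bits of evidence. Thus $\mathcal S_{-\sigma}(Z)\subseteq\mathcal S_\tau(\tilde Z)$. Now combine (S7) with Theorem 2 for $\tilde Z$. ∎

### S6 Proof of Theorem 5

The upper bound follows from Theorem 2. For the lower bound, suppose that $R$ satisfies (6) with toll $t$, and put $\epsilon=1-\alpha-\eta$. By enlarging $C$, we may assume that $D$ is large.

We twice use the following consequence of the Cauchy–Schwarz inequality. If an event has probability at most $\alpha$ under $\mathbb P_0$, and at least $1-\eta$ under a law with likelihood ratio $L$, then $\operatorname{Var}_0L\ge\epsilon^2$.

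*Step 1: the term $kD$.* Let $2^m$ be the largest power of two not exceeding $k-1$. Form a set $A$ by taking one variant from each of the $2^m$ segments of length $2^{D-m}$. Under $\mathbb P_0$, the signals are the points of $A$, each with p-value $2^{-t-2D}$.

For $j\notin A$, put $q_j=2^{-t-e(\{j\}\mid A)}$. There are $2^m(D-m)$ maximal segments disjoint from $A$, and each contributes $2^{-t}/2$ to $\Lambda=\sum_{j\notin A}q_j$. Hence $\Lambda\ge2^{-t}kD/8$.

Choose $J=j$ with probability $q_j/\Lambda$, and make $J$ a signal with $P_J$ uniform on $(0,q_J)$. By Lemma 1, $A\subseteq\mathcal S_t$. Adding $J$ strictly increases the objective, so $J\in\mathcal S_t$. The event $\{R\not\subseteq A\}$ therefore has probability at least $1-\eta$ under this mixture.

The likelihood ratio is $\Lambda^{-1}\sum_{j\notin A}\mathbf 1\{P_j<q_j\}$, with variance at most $1/\Lambda$. It follows that
$$t\ge\lg(kD\epsilon^2/8).\tag{S8}$$

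*Step 2: a random cluster.* For the term $D^2$, we may assume that $t\le2\lg D$. Now let $n=2^m$ be the largest power of two not exceeding $\min(k,\lg D)$, and put $\nu_l=\lfloor D2^{-l-3}\rfloor$.

Take an abstract complete binary tree with $n$ leaves. Give each leaf height $0$. For each internal node $u$ with $2^l$ leaves below it, draw independently and uniformly a height and a share,
$$h_u\in\lfloor D(1-2^{-l})\rfloor+\{1,\dots,\nu_l\},\qquad a_u\in\{\nu_l+1,\dots,2\nu_l\}.$$
The height of the parent of $u$, or $D$ if $u$ is the top node, exceeds $h_u$ by at least $D2^{-l-1}-\nu_l\ge3\nu_l$.

Place the top node at a uniformly chosen segment of length $2^{h_{\rm top}}$. Recursively, place the left and right children of each node at uniformly chosen segments of the prescribed lengths, inside the left and right halves of its segment. The leaves land on a set $T$ of $n$ variants. This set determines all the heights, and it is obtained with probability
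$$4^{n-1}2^{-e(T)}/\Pi,\qquad\text{where }\ \Pi=\prod_{l=1}^m\nu_l^{\,n/2^l}\ge D^{n-1}2^{-6n}.\tag{S9}$$
The last bound uses $\nu_l\ge D2^{-l-4}$ and $\sum_ll2^{-l}\le2$.

Next we divide the charge $e(T)$ among the leaves. Set $f_{\rm top}=D-h_{\rm top}$, and for the children $u',u''$ of $u$ set
$$f_{u'}=h_u-h_{u'}+a_u,\qquad f_{u''}=h_u-h_{u''}+(f_u-a_u).$$
Since $f_u\ge3\nu_l$, both inherited amounts $a_u$ and $f_u-a_u$ are at least $\nu_l\ge\nu_m$. Telescoping gives
$$\sum_{i\in T}f_i=e(T),\qquad\sum_{i\in W}f_i\le e(W)-\nu_m\quad\text{for }\emptyset\ne W\subsetneq T.\tag{S10}$$
The inequality holds because some ancestor of a point of $W$ passes part of its charge to a child with no leaf in $W$.

Given the heights, the integer vector $f=(f_i)_{i\in T}$ determines all the shares. It is therefore uniform on $\Pi$ values, independently of the placement.

Make $T$ the signal set, with $P_i$ uniform on $(0,2^{-f_i-t})$. By (S10), $T$ has positive objective, so $\mathcal S_t\ne\emptyset$. Thus $\{R\neq\emptyset\}$ has probability at least $1-\eta$ under this mixture, and at most $\alpha$ under the global null $\mathbb P_0$.

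*Step 3: second moment.* For two independent draws $(T,f)$ and $(T',f')$, the likelihood ratio of the mixture satisfies
$$\mathbb E_0L^2=\mathbb E\prod_{i\in T\cap T'}2^{\,t+\min(f_i,f_i')}.$$
Disjoint pairs contribute at most one.

For partial overlaps, fix the first draw and the heights and shares of the second. A given set $W$ of leaves of the second draw lands on a given subset of $T$ with probability at most $4^n2^{-e(W)}$. Indeed, of the $e(W)$ left–right choices involved, fewer than $2n$ are forced. There are at most $4^n$ such pairs of sets. By (S10), partial overlaps contribute at most $16^n2^{nt-\nu_m}$. This tends to zero, because $nt\le2\lg^2D$ and $\nu_m\ge D/(16\lg D)$.

When $T'=T$, the product equals $2^{nt+e(T)-\|f-f'\|_1/2}$. Since $\sum_{z\in\mathbb Z}2^{-|z|/2}<6$, its mean over $f'$ is at most $2^{nt+e(T)}6^n/\Pi$. By (S9), full overlaps contribute at most
$$24^n2^{nt}\Pi^{-2}\le2^{n(t+17)}D^{2-2n}.$$

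Hence $\epsilon^2\le o(1)+2^{n(t+17)}D^{2-2n}$, which gives $t\ge(2-2/n)\lg D-C$. Since $n\ge\min(k,\lg D)/2$, we have $(2/n)\lg D\le4+(4/k)\lg D$. Combining this bound with (S8) completes the proof. ∎
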